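# Machine allocation by marginal analysis: a short self-contained proof

Claude

*Autonomous unpublished manuscript*

**Abstract:** Boxma, Rinnooy Kan and van Vliet (1990) showed that marginal analysis generates undominated server allocations in an open network of M/M/m queues with convex, strictly increasing investment costs. We give a short proof that starts from the formula for the mean queue length. It uses no induction, and it includes the convexity of the mean queue length, which the original proof quotes. For convex costs that are only non-decreasing, we determine exactly which generated allocations are undominated. The other two theorems of that paper, on cost bounds and on reallocation, follow at once.

**Keywords:** Marginal analysis, server allocation, queueing network, Erlang delay formula, convexity

## 1. Introduction

An extra machine at a workstation costs money and reduces the work-in-process (WIP). Boxma, Rinnooy Kan and van Vliet (1990) studied this trade-off for networks with Poisson arrivals and exponential service times. They posed two problems:

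(a) the *server allocation problem* (SA), in which a WIP target is to be met at least cost;

(b) the *server reallocation problem* (SR), in which a given number of servers is to be placed so that the WIP is least.

Their main theorem concerns a greedy algorithm for (SA). It states that no allocation generated by the algorithm can be improved in cost or in WIP without becoming worse in the other respect.

Their proof has two parts. The queueing part is the convexity of the mean queue length in the number of servers, which is taken from Dyer and Proll (1977). The combinatorial part describes the minimizers of a family of Lagrangian functions and follows the algorithm through this family by an induction with three cases. Problem (SR) is treated by a separate exchange argument.

We prove both parts directly. Convexity is obtained by adding two one-line estimates, in which the terms containing the offered load cancel. The combinatorial part reduces to the signs of the terms in one sum. The result on (SR) is then a special case. The only outside fact we use is the standard queue length formula that defines the objective.

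Section 2 discusses earlier work. Section 3 presents the model and proves convexity. Sections 4 and 5 treat (SA) and (SR), and Section 6 concludes.

## 2. Review of the literature

That marginal analysis yields undominated allocations for separable convex functions is due to Fox (1966), whose argument rests on the multiplier principle of Everett (1963). Svanberg (n.d.) gives an elementary account, starting from an optimality criterion for integer-convex functions of one variable. Ranking items by the quotient of cost and benefit goes back at least to the treatment of the knapsack problem by Dantzig (1957). Section 4 is a compressed arrangement of these classical ideas, and we claim no new principle there. Frenk, Labbé, van Vliet and Zhang (1994) later gave machine allocation algorithms with worst-case ratios 2 and 3/2.

These general arguments take convexity as a hypothesis, so none of them proves the network theorem by itself. Convexity was conjectured by Rolfe (1971) and proved for M/M/m queues by Dyer and Proll (1977). Weber (1980) extended it to G/GI/m queues. For M/M/m queues it also follows from the stronger fact that the Erlang delay probability is convex in the number of servers (Jagers and van Doorn, 1991).

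Our contribution is mainly the proof of Lemma 1, which needs none of these results. It starts from the classical Erlang recursion and requires no derivatives, no comparison of stochastic systems and no auxiliary bounds on the delay probability. We have not seen this proof elsewhere. However, the full texts of the three convexity proofs just cited were not available to us, so we make no line-by-line comparison with them.

## 3. Analysis of the network

There are $J$ workstations. Workstation $j$ has aggregate arrival rate $\lambda_j>0$ and $m_j$ servers of rate $\mu_j>0$. Its offered load is $a_j=\lambda_j/\mu_j$, and it is stable when $m_j\ge m_j^{\mathrm L}=\lfloor a_j\rfloor+1$. Let $S$ be the set of integer vectors satisfying these lower bounds.

In equilibrium, the queue length at each workstation is distributed as in an M/M/m queue (Kelly, 1979). Fix $j$ and write $a=a_j$. With $m>a$ servers, the mean number of products present is $L_j(m)=a+q_m$, where (Tijms, 1986)

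$$
q_m=\frac{a^m\,(a/m)}{m!\,(1-a/m)^2}\left\{\sum_{k=0}^{m-1}\frac{a^k}{k!}+\frac{a^m}{m!\,(1-a/m)}\right\}^{-1}.
$$

**Lemma 1.** *The function $L_j$ is strictly decreasing and strictly convex on the integers $m>a$.*

**Proof.** Dividing numerator and denominator by the last term in braces gives

$$
q_m=\frac{a}{(m-a)D_m},\qquad\text{where}\quad D_m=1+(m-a)w_m,\quad w_m=\frac{(m-1)!}{a^m}\sum_{k=0}^{m-1}\frac{a^k}{k!}.
$$

By definition $aw_{m+1}=1+mw_m$, that is, $w_{m+1}=w_m+D_m/a$. Substituting this in $D_{m+1}$ gives

$$
D_{m+1}=\frac{m+1}{a}D_m+w_m=\frac ma D_m+w_{m+1}. \tag{3.1}
$$

Hence $D_m$ is strictly increasing for $m>a$, and $q_m$ is strictly decreasing.

Now let $s=m-a>1$ and $z=w_m/D_m>0$. We use the first form of (3.1) at $m$ and the second at $m-1$. Since $D_{m-1}<D_m$, they give

$$
\frac{D_{m+1}}{D_m}=1+z+\frac{s+1}{a},\qquad \frac{D_m}{D_{m-1}}\ge 1+z+\frac{s-1}{a}.
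$$

As $1/(1+t)\ge 1-t$ for $t\ge0$, it follows that

$$
\begin{aligned}
\frac{q_{m+1}}{q_m}&=\frac{s}{s+1}\,\frac{D_m}{D_{m+1}}\ \ge\ \frac{s(1-z)}{s+1}-\frac sa,\\[4pt]
\frac{q_{m-1}}{q_m}&=\frac{s}{s-1}\,\frac{D_m}{D_{m-1}}\ \ge\ \frac{s(1+z)}{s-1}+\frac sa.
\end{aligned}
$$

The right-hand sides add up to $2s(s+z)/(s^2-1)>2$. Thus $q_{m-1}+q_{m+1}>2q_m$. □

A product at workstation $j$ has value $v_j>0$. Installing $m_j$ servers there costs $F_j(m_j)$, where $F_j$ is convex and non-decreasing. The cost and the WIP of an allocation $x\in S$ are

$$
F(x)=\sum_{j=1}^J F_j(x_j),\qquad L(x)=\sum_{j=1}^J v_jL_j(x_j).
$$

For $n>m_j^{\mathrm L}$, we call the $n$-th server at workstation $j$ an *extra server* and denote it by $(j,n)$. An allocation $x$ *contains* $(j,n)$ if $n\le x_j$. The *cost* and the *gain* of this server are

$$
f_j(n)=F_j(n)-F_j(n-1),\qquad g_j(n)=v_j\bigl(L_j(n-1)-L_j(n)\bigr),
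$$

and its *price* is $r_j(n)=f_j(n)/g_j(n)$. Costs are non-negative and non-decreasing in $n$. By Lemma 1, gains are positive and decreasing in $n$. Therefore

$$
0\le r_j(n)\le r_j(n+1). \tag{3.2}
$$

## 4. The server allocation problem

For a given target $W_{\mathrm T}$, the problem is

$$
\text{(SA)}\qquad \text{minimize } F(x)\quad\text{subject to } L(x)\le W_{\mathrm T},\ x\in S.
$$

Let $e_i$ denote the $i$-th unit vector.

**Algorithm 1**

1. Put $c^0=(m_1^{\mathrm L},\dots,m_J^{\mathrm L})$ and $k=0$.
2. If $L(c^k)\le W_{\mathrm T}$, stop.
3. Choose any $i$ that minimizes $r_i(c_i^k+1)$. Put $c^{k+1}=c^k+e_i$, increase $k$ by one, and return to Step 2.

Unlike Boxma et al., we also test $c^0$ for feasibility. The stopping rule plays no part in Theorem 1.

An allocation $x$ is *undominated* if every $y\in S$ satisfies

$$
F(y)<F(x)\ \Rightarrow\ L(y)>L(x),\qquad F(y)=F(x)\ \Rightarrow\ L(y)\ge L(x). \tag{4.1}
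$$

Write $\tau_k=\min_j r_j(c_j^k+1)$ for the price of the server that is next in line at $c^k$.

**Theorem 1.** *If the $F_j$ are convex and strictly increasing, every allocation generated by Algorithm 1 is undominated. More generally, if they are convex and non-decreasing, then $c^k$ is undominated if and only if $\tau_k>0$.*

**Proof.** By (3.2), Step 3 always selects a server of least price among *all* extra servers not yet installed. Hence the extra servers in $c^k$ have price at most $\tau_k$, and all others have price at least $\tau_k$. For $y\in S$, telescoping gives

$$
F(y)+\tau_kL(y)=F(c^0)+\tau_kL(c^0)+\sum_{(j,n)\text{ in }y} g_j(n)\bigl(r_j(n)-\tau_k\bigr).
$$

The sum is least for $y=c^k$, which collects every negative term and no positive one. Thus

$$
F(y)-F(c^k)\ \ge\ \tau_k\bigl(L(c^k)-L(y)\bigr)\qquad (y\in S). \tag{4.2}
$$

If $\tau_k>0$, as is always the case for strictly increasing costs, this gives both implications in (4.1). If $\tau_k=0$, the next server lowers the WIP at no cost, so $c^k$ is dominated. □

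**Remark 1.** Boxma et al. call the costs non-decreasing in their Section 3 and increasing in their Section 4. Theorem 1 shows that their statement needs the exclusion of free servers. It fails, for example, when all $F_j$ are constant. The criterion $\tau_k>0$ covers every case in which the conclusion is true.

**Remark 2.** The convexity in Lemma 1 is necessary for Theorem 1. Suppose the gains at workstation 1 were positive but $g_1(n)<g_1(n+1)$ for some $n$. Let its extra servers before the $n$-th cost $\varepsilon$ each, and the others cost 1. Add a second workstation whose servers cost 2. Choose $v_2$ so that the gain $\gamma$ of its first extra server satisfies $2g_1(n)<\gamma<g_1(n)+g_1(n+1)$. For small $\varepsilon>0$ and a low enough target, the algorithm would generate $(n-1,m_2^{\mathrm L}+1)$, which is dominated by $(n+1,m_2^{\mathrm L})$.

Inequality (4.2) also bounds the optimal cost.

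**Theorem 2.** *Let the $F_j$ be convex and non-decreasing, let Algorithm 1 stop at $c^p$, and let $c^*$ be optimal for* (SA). *If $p\ge1$ and $\tau_{p-1}>0$, then*

$$
F(c^{p-1})<F(c^*)\le F(c^p).
$$

*Otherwise $c^p$ is itself optimal.*

**Proof.** Since $c^p$ is feasible, $F(c^*)\le F(c^p)$. If $p=0$, equality holds because $c^0$ has least cost in $S$. If $p\ge1$, then $L(c^*)\le W_{\mathrm T}<L(c^{p-1})$. So (4.2) gives $F(c^*)\ge F(c^{p-1})$, with strict inequality when $\tau_{p-1}>0$. When $\tau_{p-1}=0$, we have $F(c^p)=F(c^{p-1})\le F(c^*)$. □

## 5. The server reallocation problem

For a given integer $M\ge\sum_j m_j^{\mathrm L}$, the problem is

$$
\text{(SR)}\qquad \text{minimize } L(x)\quad\text{subject to } \sum_{j=1}^J x_j=M,\ x\in S.
$$

**Algorithm 2**

1. Put $c^0=(m_1^{\mathrm L},\dots,m_J^{\mathrm L})$ and $k=0$.
2. If $\sum_j c_j^k=M$, stop.
3. Choose any $i$ that maximizes $g_i(c_i^k+1)$. Put $c^{k+1}=c^k+e_i$, increase $k$ by one, and return to Step 2.

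**Theorem 3.** *Algorithm 2 ends with an optimal solution of* (SR).

**Proof.** Take $F_j(n)=n$ for every $j$. Then $r_j(n)=1/g_j(n)$, so the two algorithms have the same selection rule. By Theorem 1 the final allocation is undominated. Every feasible allocation has cost $M$, so the second implication in (4.1) gives optimality. □

The algorithm makes at most $M$ iterations, each comparing $J$ gains.

## 6. Conclusions and suggestions for further research

The three theorems of Boxma et al., with the qualifications stated in Section 4, all follow from inequality (4.2). Queueing theory enters its proof only through Lemma 1, which takes a few lines from the Erlang recursion.

Sections 4 and 5 apply unchanged to any strictly decreasing convex functions $L_j$. The proof of Lemma 1, by contrast, is tied to the M/M/m formula. Networks with general arrival and service processes are usually evaluated by approximation formulas, and it would be useful to know which of these admit an equally direct proof of convexity.

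## References

Boxma, O.J., Rinnooy Kan, A.H.G., and van Vliet, M. (1990), "Machine allocation problems in manufacturing networks", *European Journal of Operational Research* 45, 47–54.

Dantzig, G.B. (1957), "Discrete-variable extremum problems", *Operations Research* 5/2, 266–277.

Dyer, M.E., and Proll, L.G. (1977), "On the validity of marginal analysis for allocating servers in M/M/c queues", *Management Science* 23/9, 1019–1022.

Everett, H. (1963), "Generalized Lagrange multiplier method for solving problems of optimum allocation of resources", *Operations Research* 11/3, 399–417.

Fox, B. (1966), "Discrete optimization via marginal analysis", *Management Science* 13/3, 210–216.

Frenk, H., Labbé, M., van Vliet, M., and Zhang, S. (1994), "Improved algorithms for machine allocation in manufacturing systems", *Operations Research* 42/3, 523–530.

Jagers, A.A., and van Doorn, E.A. (1991), "Convexity of functions which are generalizations of the Erlang loss function and the Erlang delay function", *SIAM Review* 33/2, 281–282.

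Kelly, F.P. (1979), *Reversibility and Stochastic Networks*, Wiley, New York.

Rolfe, A.J. (1971), "A note on marginal allocation in multiple server service systems", *Management Science* 17/9, 656–658.

Svanberg, K. (n.d.), "On marginal allocation", Lecture notes, Optimization and Systems Theory, KTH, Stockholm.

Tijms, H.C. (1986), *Stochastic Modelling and Analysis*, Wiley, New York.

Weber, R.R. (1980), "On the marginal benefit of adding servers to G/GI/m queues", *Management Science* 26/9, 946–951.
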